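\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dvol}{\,{\rm dvol}}
\newcommand{\MLE}{{\rm MLE}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Riemannian radial distributions on homogeneous spaces:\\ Sharp minimax rates without smoothness}
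\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the location $\alpha$ of a density proportional to $e^{-\phi(d_g(x,\alpha))}$ on an $m$-dimensional Riemannian homogeneous space. Chen (2024) proved that the maximum likelihood estimator (MLE) is minimax optimal up to a factor $\log n$ when $\phi$ is smooth and the space is symmetric and simply connected. We remove the logarithm, the symmetry and the simple connectedness, and we allow monotone profiles $\phi$ with jumps, infinite values and infinite Fisher information. Regularity is required only at the ends of the range of distances, and we show by example that without it a logarithm can return.

For all large $n$, the minimax Hellinger risk and the Hellinger risk of the MLE both lie between two universal multiples of $\sqrt{m/n}$. The MLE also attains the minimax rate in geodesic distance, which may be faster than root-$n$. On Euclidean spaces and on all irreducible symmetric spaces we give a formula for this rate that is correct up to universal constants, and so captures the dependence on dimension, curvature and $\phi$.
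\end{abstract}

\section{Introduction}

Directions, axes, subspaces, frames and covariance matrices can all be represented as points of Riemannian homogeneous spaces. A basic noise model on such a space $\cM$ is the Riemannian radial distribution
\begin{equation}\label{eq:model}
f_\alpha(x)=\frac{1}{Z(\phi)}e^{-\phi(d_g(x,\alpha))},\qquad x\in\cM,
\end{equation}
where $d_g$ is the geodesic distance and the profile $\phi$ is nondecreasing. The family contains the von Mises--Fisher distributions and the Riemannian Gaussian and Laplace distributions. If $\phi$ may be infinite, it also contains bounded noise, such as the uniform distribution on a geodesic ball.

\citet{chen} developed an estimation theory for \eqref{eq:model}. For continuously differentiable, strictly increasing profiles satisfying Lipschitz and tail conditions, he proved that the MLE over a bounded set has error $O(n^{-1/2}\log n)$. For twice differentiable profiles on simply connected symmetric spaces, he proved a minimax lower bound of order $n^{-1/2}$. He left two questions open. The first is the lower bound on other spaces, such as tori, real Grassmannians and Stiefel manifolds. The second is the model complexity, meaning the dependence of the risk on $\cM$ and $\phi$. He determined its dependence on the dimension $m$, up to a logarithm, for von Mises--Fisher distributions. More recently, \citet{mgfa} obtained Hellinger bounds for mixtures on homogeneous spaces, which give $\sqrt{m/n}\,\log n$ for a single radial component.

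This paper answers the first question on every homogeneous space. It answers the second on every homogeneous space for Hellinger loss, and on Euclidean and irreducible symmetric spaces for geodesic loss. The results hold for monotone profiles subject only to conditions at the ends of the range of distances (Condition \ref{cond}). In the following summary, $c$ and $C$ are universal constants and, as in \citet{chen}, $n$ exceeds a threshold that depends on the model.
\begin{itemize}
\item On every homogeneous space, the minimax risk and the risk of the MLE in Hellinger distance $d_h$ lie between $c\sqrt{m/n}$ and $C\sqrt{m/n}$. The parameter set may be unbounded (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item On every homogeneous space, both risks in geodesic distance, over a bounded parameter set, lie between $c\delta_n/m$ and $C\delta_n$. Here $\delta_n=O(n^{-1/2})$ is the geodesic radius of a Hellinger ball of radius $\sqrt{m/n}$. Thus the MLE has exactly the minimax order in $n$ (Corollary \ref{cor:upper} and Theorem \ref{thm:lower}).
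\item On Euclidean and irreducible symmetric spaces, simply connected or not, both geodesic risks lie between $c\sqrt m\,t_n$ and $C\sqrt m\,t_n$ (Theorem \ref{thm:sym}). Here $t_n=\sup\{t:\omega(t)\le m/n\}$ and
\begin{equation}\label{eq:omega}
\omega(t)=\frac1{Z(\phi)}\int_{\cM}\Big(e^{-\phi((d_g(x,\alpha)-t)_+)/2}-e^{-\phi(d_g(x,\alpha))/2}\Big)^2\dvol(x).
\end{equation}
This rate is $m/\sqrt{nJ}$ when the Fisher information $J=\EE\,\phi'(d_g(x,\alpha))^2$ is finite. For the uniform distribution on a ball of volume $V$ and boundary area $A$, it is $m^{3/2}V/(nA)$.
\item The conditions at the ends cannot simply be dropped. On every real projective space there is a continuous profile whose minimax Hellinger risk is at least of order $\sqrt{(\log n)/n}$ for infinitely many $n$ (Proposition \ref{prop:log}).
\end{itemize}

Several other lines of work are related. Smooth models fall under local asymptotic theory, which \citet{sun} develop for parameters on manifolds. Finite-sample bounds for barycenters, which are the MLEs for Gaussian profiles, appear in \citet{brunel}. Location families on the line with singularities of prescribed type are treated by \citet{ih}. For a known unimodal density on the line, \citet{bbs} and \citet{cv} construct estimators that are optimal up to logarithms. \citet{wg} show that the MLE is optimal up to universal constants for symmetric log-concave densities on the line. Estimators built from tests achieve a squared Hellinger risk of the order of the metric dimension divided by $n$ \citep{lecam,birge}, but that theory does not cover the MLE.

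Our proofs use the monotonicity of $\phi$ in three ways. First, it makes $d_h^2$ asymptotically equal to a convex function on the tangent space, even in the presence of a cut locus. Second, it makes $f_\alpha(x)$ nearly a median of the values $f_\beta(x)$ at nearby parameters $\beta$. We use this in place of brackets, in an argument that combines the adaptive truncation of \citet{oss} with PAC-Bayesian chaining in the spirit of \citet{ab}. Third, it lets us bound mutual information by Hellinger distances when the Kullback--Leibler (KL) divergences within the model are infinite.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and recalls standard tools. Section \ref{sec:radial} states our assumptions and describes small Hellinger balls. Section \ref{sec:mle} analyzes the MLE, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:sym} computes the model complexity on symmetric spaces, and Section \ref{sec:conc} concludes. Technical proofs are in the Appendix.

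\section{Preliminary}\label{sec:prelim}

The letters $c,C,C_1,C_2$ denote positive universal constants. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$ may hide dependence on $\cM$ and $\phi$. We write $a\sim b$ when $a/b\to1$, and $\|\cdot\|$ for $L^2$ norms.

\subsection{Differential geometry}

Throughout, $\cM$ is a connected Riemannian homogeneous space of dimension $m\ge1$ and diameter $r_\cM\in(0,\infty]$. It is complete and real analytic, its curvature is bounded, and its injectivity radius is positive. We refer to \citet{petersen} and \citet{helgason} for background.

Fix $o\in\cM$ and write $\Exp=\Exp_o$. Let $S$ be the unit sphere of $T_o\cM$, with surface measure $d\Theta$ (counting measure if $m=1$). The distance $\ell(\Theta)\in(0,\infty]$ to the cut point in direction $\Theta$ is continuous, and its maximum is $r_\cM$. In polar coordinates $x=\Exp(r\Theta)$, $0<r<\ell(\Theta)$, the volume element is $\lambda(r,\Theta)\,dr\,d\Theta$. We set $\lambda=0$ on the rest of $\RR\times S$. Multiplication by $\sqrt\lambda$ then embeds $L^2(\cM)$ isometrically in $L^2(\RR\times S)$.

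If $-\kappa^2<0$ is a lower curvature bound, Bishop's comparison theorem states that
\begin{equation}\label{eq:bishop}
r\mapsto\lambda(r,\Theta)\big/\big(\kappa^{-1}\sinh\kappa r\big)^{m-1}\quad\text{is nonincreasing and at most $1$ on }(0,\infty).
\end{equation}
Let $V(r)$ be the volume of a ball of radius $r$, and let $A(r)=\int_S\lambda(r,\Theta)\,d\Theta$. Inside integrals over $\cM$, the letter $r$ stands for $d_g(x,o)$.

\subsection{Entropy and information}

For a bounded random variable $F\ge0$, let
\[
\Ent(F)=\EE F\log F-\EE F\log\EE F=\sup\{\EE FG:\EE e^G\le1\}.
\]
The second expression shows that $\Ent$ is positively homogeneous and subadditive, also for integrals. Rothaus' lemma \citep[Lemma 5.1.4]{bgl} states that for bounded $G$ and every $a\in\RR$,
\begin{equation}\label{eq:rothaus}
\Ent(G^2)\le\Ent\big((G-a)^2\big)+2\,\EE(G-a)^2 .
\end{equation}
We also use the continuum form of Fano's inequality \citep[see][]{dw}. Suppose a random parameter $v$ and data $X$ have mutual information $I$. If the set $\mathcal S(X)$ has prior probability at most $p$ for every value of $X$, then
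\begin{equation}\label{eq:fano}
\PP\big(v\in\mathcal S(X)\big)\le\frac{I+\log2}{\log(1/p)} .
\end{equation}

\section{Riemannian radial distributions}\label{sec:radial}

By homogeneity, the constant $Z(\phi)$ in \eqref{eq:model} does not depend on $\alpha$. Put
\[
u(r)=\big(e^{-\phi(r)}/Z(\phi)\big)^{1/2},\qquad u_\alpha(x)=u(d_g(x,\alpha)),\qquad d_h(\alpha,\beta)=\|u_\alpha-u_\beta\|.
\]
We extend $u$ to $\RR$ so that it is constant on $(-\infty,0]$ and on $[r_\cM,\infty)$.

\begin{condition}\label{cond}
The profile $\phi$ takes values in $[0,\infty]$ and satisfies the following.
\begin{enumerate}
\item[(1)] It is nondecreasing, nonconstant, left-continuous and continuous at $0$, and $0<Z(\phi)<\infty$.
\item[(2)] If $m=1$, then $\phi(r)-\phi(0)=o(\sqrt r)$ as $r\to0$.
\item[(3)] Either (a) $\cM$ is a Hadamard manifold, or (b) for some $b_0\in(0,r_\cM)$, the function $u$ is locally absolutely continuous on $[b_0,r_\cM)$ and $\int_{r>b_0}u'(r)^2\dvol<\infty$.
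\end{enumerate}
\end{condition}

\begin{remark}
The continuity requirements in (1) only select a version of the density. On a homogeneous Hadamard manifold of dimension at least two, every bounded radially nonincreasing density is therefore allowed. On other spaces, (3b) holds whenever the density is constant, for example zero, beyond some radius smaller than $r_\cM$.

Every model for which \citet{chen} proves optimality up to logarithms satisfies Condition \ref{cond}. In the compact case his profiles are Lipschitz. In the noncompact case they are convex, and integrating $\phi'\cdot\phi'e^{-\phi}\sinh^{m-1}(\kappa r)$ by parts over $[1,\infty)$ derives (3b) from part (5) of his Condition 5.2.
\end{remark}

Condition \ref{cond} is assumed from now on, except in Section \ref{sec:log}.

\subsection{A convex approximation of the Hellinger distance}

Let $\mu$ be the measure on $(0,r_\cM)$ defined by $\mu([a,b))=u(a)-u(b)$. For $y\in\RR$ and $(r,\Theta)\in\RR\times S$, set
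\[
\Gamma(r,\Theta)=\int_{(-\infty,r)}\sqrt{\lambda(s,\Theta)}\,\mu(ds),\qquad D_y(r,\Theta)=\Gamma(r,\Theta)-\Gamma(r-y,\Theta).
\]
The function $D_y$ is nondecreasing in $y$. It will approximate the change in the root density when the distance to the center decreases by $y$. By Tonelli's theorem,
\[
q_\Theta(y):=\int_\RR D_y(r,\Theta)^2dr=\iint\big(|y|-|s-s'|\big)_+\sqrt{\lambda(s,\Theta)\lambda(s',\Theta)}\,\mu(ds)\mu(ds').
\]
Hence $q_\Theta$ is even and convex, with $q_\Theta(0)=0$. Also $\sqrt{q_\Theta}$ is subadditive, by the triangle inequality in $L^2(\RR)$. It follows that
\begin{equation}\label{eq:scale}
a\,q_\Theta(y)\le q_\Theta(ay)\le\lceil a\rceil^2q_\Theta(y),\qquad a\ge1 .
\end{equation}
For $v\in T_o\cM$ and $t,\delta>0$, define
\[
Q(v)=\int_Sq_\Theta(\ip\Theta v)\,d\Theta,\qquad \omega_0(t)=\int_Sq_\Theta(t)\,d\Theta,\qquad Q_*(\delta)=\inf_{|v|=\delta}Q(v).
\]
The functions $Q$ and $\omega_0$ are convex and satisfy \eqref{eq:scale}. Moreover $Q$ is even and $Q(v)\le\omega_0(|v|)$.

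\begin{proposition}\label{prop:local}
The functions $Q$ and $\omega_0$ are finite, and $Q_*(\delta)\gtrsim\delta^2$ for small $\delta$. Fix $B>0$ and let $e_\delta(r)=\min\{\delta,B\delta^2/\min(r,1)\}$. As $\delta\to0$, each of the following is $o(Q_*(\delta))$:
\begin{enumerate}
\item[(i)] $\sup_{|v|=\delta}\big\|\sqrt\lambda\,(u_{\Exp v}-u_o)-D_{\ip\Theta v}\big\|^2$;
\item[(ii)] $\big\|\sqrt\lambda\,(u(r-\delta)-u(r))-D_\delta\big\|^2$;
\item[(iii)] $\big\|\sqrt\lambda\,(u(r-e_\delta(r))-u(r))\big\|^2$.
\end{enumerate}
In particular, $d_h^2(\Exp v,o)\sim Q(v)$ as $v\to0$, and $\omega(t)\sim\omega_0(t)$ as $t\to0$. Under Condition \ref{cond}(3b), we also have $Q(v)\asymp\omega_0(|v|)$ near $0$.
\end{proposition}

The proof is given in Appendix \ref{app:local}.

\subsection{Small Hellinger balls}

Let $B_h(\alpha,\epsilon)=\{\beta:d_h(\alpha,\beta)\le\epsilon\}$. Write $V_h(\epsilon)$ for its volume and $\delta(\epsilon)$ for the largest geodesic distance from $\alpha$ to one of its points. Neither depends on $\alpha$. The sets $K_\epsilon=\{Q\le\epsilon^2\}$ are symmetric convex bodies that shrink to $\{0\}$. By \eqref{eq:scale},
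\begin{equation}\label{eq:K}
kK_\epsilon\subseteq K_{k\epsilon}\quad(k\in\mathbb N),\qquad K_{a\epsilon}\subseteq a^2K_\epsilon\quad(a\ge1).
\end{equation}
Lemma \ref{lem:ident} shows that $\delta(\epsilon)\to0$ as $\epsilon\to0$. Proposition \ref{prop:local} and \eqref{eq:K} therefore give
\begin{equation}\label{eq:ball}
\Exp\big((1-o(1))K_\epsilon\big)\subseteq B_h(o,\epsilon)\subseteq\Exp\big((1+o(1))K_\epsilon\big),\qquad V_h(\epsilon)\sim|K_\epsilon|,
\end{equation}
where $|K_\epsilon|$ is the Lebesgue measure of $K_\epsilon$.

\begin{lemma}\label{lem:median}
There is $\epsilon_*>0$ such that the following hold for $0<\epsilon\le\epsilon_*$.
\begin{enumerate}
\item[(1)] $V_h(2\epsilon)\le8^mV_h(\epsilon)$, and $\delta(\epsilon)\le2a^2\delta(\epsilon/a)$ for all $a\ge1$.
\item[(2)] There are functions $\bar u_{\beta,\epsilon}(x)\ge0$, measurable in $(\beta,x)$, with $\|\bar u_{\beta,\epsilon}-u_\beta\|\le\epsilon$ and the following property. For all $\alpha,x\in\cM$, if $\beta$ is uniform on $B_h(\alpha,\epsilon)$, then $\bar u_{\beta,\epsilon}(x)\ge u_\alpha(x)$ with probability at least $1/3$.
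\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{eq:K} and \eqref{eq:ball}. For part (2), let $\delta=\delta(\epsilon)$ and
\[
\bar u_{\beta,\epsilon}(x)=u\big(\rho-e_\delta(\rho)\big),\qquad\rho=d_g(x,\beta),
\]
where $B\ge4$ is chosen below. Since $Q_*(\delta)\le(1+o(1))\epsilon^2$, Proposition \ref{prop:local}(iii) gives the norm bound.

Let $\Theta$ be the initial direction of a minimizing geodesic from $\alpha$ to $x$, chosen arbitrarily if $x=\alpha$. Write $\beta=\Exp_\alpha v$ with $|v|\le\delta$. By \eqref{eq:ball} and the symmetry of $K_\epsilon$, the event $\ip\Theta v\ge0$ has probability at least $1/2-o(1)$, uniformly in $\Theta$. It suffices to show that $\rho-d_g(x,\alpha)\le e_\delta(\rho)$ on this event.

The triangle inequality gives $\rho-d_g(x,\alpha)\le\delta$, which settles the case $\rho\le4\delta$. Otherwise $d_g(x,\alpha)\ge3\rho/4$. Let $z$ be the point of the geodesic at distance $s=\min\{d_g(x,\alpha),1,{\rm inj}(\cM)/2\}$ from $\alpha$. Taylor expansion of the squared distance gives
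\[
d_g^2(z,\beta)=s^2-2s\ip\Theta v+O(\delta^2)\le s^2+O(\delta^2),
\]
uniformly in $\alpha$ and $z$ by homogeneity. Hence $\rho-d_g(x,\alpha)\le d_g(z,\beta)-s\le B\delta^2/\min(\rho,1)$ for some $B$ depending only on $\cM$.
\end{proof}

\section{Maximum likelihood estimation}\label{sec:mle}

Let $\cX\subseteq\cM$ be closed with nonempty interior, and let $x_1,\dots,x_n$ be independent draws from $f_\alpha$ with $\alpha\in\cX$. The likelihood $L_n(\beta)=\prod_if_\beta(x_i)$ is upper semicontinuous and vanishes at infinity. Let $\hat\alpha$ be any measurable maximizer over $\cX$. For $d\in\{d_g,d_h\}$, define
\[
\cR_n(d)=\inf_{\tilde\alpha}\sup_{\alpha\in\cX}\EE_\alpha d(\tilde\alpha,\alpha),\qquad \cR_n^{\MLE}(d)=\sup_{\alpha\in\cX}\EE_\alpha d(\hat\alpha,\alpha),
\]
where the infimum is over all estimators. The phrase ``for large $n$'' refers to a threshold depending on $\cM$, $\phi$ and $\cX$.

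In this section we use only that $\hat\alpha\in\cX$ and $L_n(\hat\alpha)\ge L_n(\alpha)$. By homogeneity we may take the true parameter to be $o$. Let $P$ be its distribution and $P_n$ the empirical measure.

\subsection{A maximal inequality}

As is customary for likelihoods \citep[see][]{bm}, we average with the true density to avoid large negative logarithms. For $w\ge0$ in $L^2(\cM)$, define on $\{u_o>0\}$
\[
\psi[w]=\log\frac{u_o+w}{2u_o},\qquad\psi_\alpha=\psi[u_\alpha].
\]
The arithmetic--geometric mean inequality and the bound $\log z\le z-1$ give
\begin{equation}\label{eq:psi}
\log(f_\alpha/f_o)\le4\psi_\alpha,\qquad P\psi_\alpha\le-\tfrac14d_h^2(\alpha,o).
\end{equation}
Since $e^{|\psi[w]-\psi[w']|}-1\le|w-w'|/u_o$, we also have
\begin{equation}\label{eq:incr}
P\big(\psi[w]-\psi[w']\big)^2\le P\big(e^{|\psi[w]-\psi[w']|}-1\big)^2\le\|w-w'\|^2 .
\end{equation}

\begin{proposition}\label{prop:max}
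Let $0<\sigma\le\epsilon_*/2$, $T\ge4$ and $t\ge0$. With probability at least $1-e^{-t}$,
\[
\sup_{\alpha\in B_h(o,\sigma)}n(P_n-P)\psi_\alpha\le C_1\Big(\frac{n\sigma^2}T+T(m+t)\Big).
\]
\end{proposition}

\begin{proof}
For $j\ge0$, put $\epsilon_j=2^{-j}\sigma$ and $\tau_j=2^{-j}T$. Let $[z]_\tau$ be the point of $[-\tau,\tau]$ nearest to $z$.

\emph{Step 1: a deterministic inequality.} Given reals $y,y_0,y_1,\dots$, let $a_j=[y-y_j]_{\tau_j}$. Then $y\le y_0+a_0+(y-y_0-T)_+$. We claim that for $j\ge1$,
\begin{equation}\label{eq:det}
a_{j-1}-a_j\le[y_j-y_{j-1}]_{\tau_j}+4\tau_j\mathbf 1\{|y_j-y_{j-1}|>\tau_j\}+4\tau_j\mathbf 1\{y-y_j>\tau_j\}.
\end{equation}
If one of the indicators equals one, the left side is at most $3\tau_j$ and the right side is at least $3\tau_j$. Otherwise $a_j=\max\{y-y_j,-\tau_j\}$, and so
\[
a_j+y_j-y_{j-1}\ge\max\{y-y_{j-1},-\tau_{j-1}\}\ge a_{j-1}.
\]
This proves the claim. Since $a_j\to0$, summing \eqref{eq:det} over $j$ gives an upper bound for $a_0$.

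\emph{Step 2: a random chain.} Fix $\alpha\in B_h(o,\sigma)$. Draw $\beta_j$ and $\beta_j'$ uniformly from $B_h(\alpha,\epsilon_j)$ for each $j\ge0$, all independently. Write $\mathbf E_\alpha$ for the expectation over these points. Let $Y_j=\psi[\bar u_{\beta_j,\epsilon_j}]$ and $Y_j'=\psi[\bar u_{\beta_j',\epsilon_j}]$, and define
\begin{align*}
F_0&=Y_0+3(Y_0'-Y_0-T)_+,\\
F_j&=[Y_j-Y_{j-1}]_{\tau_j}+4\tau_j\mathbf 1\{|Y_j-Y_{j-1}|>\tau_j\}+12\tau_j\mathbf 1\{Y_j'-Y_j>\tau_j\},\qquad j\ge1.
\end{align*}
By Lemma \ref{lem:median}(2) and independence, $\mathbf E_\alpha H(\psi_\alpha-Y_j)\le3\mathbf E_\alpha H(Y_j'-Y_j)$ pointwise, for every nonnegative nondecreasing function $H$. Step 1 with $y=\psi_\alpha$ and $y_j=Y_j$ therefore gives
\begin{equation}\label{eq:chain}
\psi_\alpha\le\sum_{j\ge0}\mathbf E_\alpha F_j\qquad\text{on }\{u_o>0\}.
\end{equation}

We have $\|\bar u_{\beta_j,\epsilon_j}-u_\alpha\|\le2\epsilon_j$, and likewise for $\beta_j'$. Each of $(z-\tau)_+$, $|[z]_\tau-z|$ and $\tau\mathbf 1\{|z|>\tau\}$ is at most $z^2/\tau$. Thus \eqref{eq:incr} yields
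\[
PF_0\le PY_0+C\sigma^2/T,\qquad PF_j\le P(Y_j-Y_{j-1})+C\epsilon_j^2/\tau_j,\qquad PY_j\to P\psi_\alpha .
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:mean}
\sum_{j\ge0}\mathbf E_\alpha PF_j\le P\psi_\alpha+C\sigma^2/T .
\end{equation}

\emph{Step 3: uniformity in $\alpha$.} The function $F_j$ depends only on the tuple $(\beta_{j-1},\beta_j,\beta_j')$, where $\beta_{-1}$ is omitted. Let $\pi_j$ be the uniform distribution on the set of tuples with
\[
\beta_j\in B_h(o,2\sigma),\qquad\beta_{j-1},\beta_j'\in B_h(\beta_j,4\epsilon_j).
\]
It does not depend on $\alpha$. By Lemma \ref{lem:median}(1), the law of the tuple under $\mathbf E_\alpha$ has density at most $8^{m(j+5)}$ with respect to $\pi_j$.

For every tuple in this set,
\begin{equation}\label{eq:laplace}
\log Pe^{(F_j-PF_j)/\tau_j}\le P\big(e^{F_j/\tau_j}-1-F_j/\tau_j\big)\le C\sigma^2/T^2 .
\end{equation}
For $j\ge1$, this holds because $|F_j|\le17\tau_j$ and $PF_j^2\le C\epsilon_j^2$. For $j=0$, we have $|F_0|\le4N$ with $N=\max\{|Y_0|,|Y_0'-Y_0|\}$. As $T\ge4$, the integrand in the middle of \eqref{eq:laplace} is at most $(4/T)^2(e^N-1)^2$, and \eqref{eq:incr} applies.

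By \eqref{eq:laplace}, Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
\[
\int e^{n(P_n-P)F_j/\tau_j}\,d\pi_j\le\exp\big(Cn\sigma^2/T^2+t+j+1\big)\qquad\text{for all }j\ge0.
\]
On this event, Jensen's inequality and the density bound give, for all $\alpha$ and $j$,
\[
\mathbf E_\alpha\,n(P_n-P)F_j\le\tau_j\big(Cn\sigma^2/T^2+t+j+1+m(j+5)\log8\big).
\]
Summing over $j$ and using \eqref{eq:chain} and \eqref{eq:mean} completes the proof.
\end{proof}

\subsection{Distribution estimation}

\begin{theorem}\label{thm:upper}
Let $\cM$ be a Riemannian homogeneous space and let $\phi$ satisfy Condition \ref{cond}. There is $a=a(\cM,\phi)>0$ such that for all $n\ge1$, $t\ge0$ and $\alpha\in\cX$,
\[
\PP_\alpha\Big(d_h^2(\hat\alpha,\alpha)>C_2\frac{m+t}n\Big)\le e^{-t}+a^{-1}e^{-an},
\]
where $C_2$ is universal. Consequently, for large $n$, we have $\EE_\alpha d_h^2(\hat\alpha,\alpha)\le Cm/n$ and $\cR_n^{\MLE}(d_h)\le C\sqrt{m/n}$.
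\end{theorem}

\begin{proof}
Let $T=\max\{4,32C_1\}$, $C_2=64C_1T$ and $\sigma_k^2=4^kC_2(m+t)/n$. For each $k\ge1$ with $\sigma_k\le\epsilon_*/2$, apply Proposition \ref{prop:max} with $\sigma_k$ and $t+k$. Since $m+t+k\le4^k(m+t)$, with probability at least $1-e^{-t}$,
\[
\sup_{\beta\in B_h(o,\sigma_k)}(P_n-P)\psi_\beta<\sigma_k^2/16\qquad\text{for all such }k.
\]
By \eqref{eq:psi}, a point $\beta$ with $L_n(\beta)\ge L_n(o)$ satisfies $(P_n-P)\psi_\beta\ge d_h^2(\beta,o)/4$. Hence on this event no such point has $\sigma_0<d_h(\beta,o)\le\epsilon_*/4$. Points with $d_h(\beta,o)>\epsilon_*/4$ are bounded away from $o$ in $d_g$, and Lemma \ref{lem:global} excludes them with probability at least $1-a^{-1}e^{-an}$. The moment bounds follow by integrating the tail, since $d_h^2\le2$.
\end{proof}

\subsection{Parameter estimation}

Define
\[
\delta_n=\delta\big(\sqrt{m/n}\big)=\sup\{d_g(\alpha,o):d_h^2(\alpha,o)\le m/n\}.
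\]
Near $0$ we have $|v|^2\lesssim Q(v)\lesssim|v|$, where the upper bound comes from convexity. Thus $n^{-1}\lesssim\delta_n\lesssim n^{-1/2}$.

\begin{corollary}\label{cor:upper}
Under the assumptions of Theorem \ref{thm:upper}, $d_g(\hat\alpha,\alpha)=O_P(\delta_n)$ uniformly in $\alpha\in\cX$. If $\cX$ is bounded, then $\cR_n^{\MLE}(d_g)\le C\delta_n$ for large $n$.
\end{corollary}

\begin{proof}
When $d_h(\hat\alpha,\alpha)\le\epsilon_*$, Lemma \ref{lem:median}(1) gives
\[
d_g(\hat\alpha,\alpha)\le2\delta_n\max\{1,nd_h^2(\hat\alpha,\alpha)/m\}.
\]
The right side has expectation at most $C\delta_n$ by Theorem \ref{thm:upper}. The complementary event has exponentially small probability, which is negligible because $\delta_n\gtrsim1/n$.
\end{proof}

\begin{remark}
Multiplying $\phi$ by a positive constant does not change $\hat\alpha$. These bounds for the location therefore remain valid when the temperature is unknown.
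\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

\subsection{An entropy inequality for monotone functions}

For bounded noise, the KL divergence between distinct members of the model is infinite, so it cannot be used to bound mutual information. The following lemma replaces it.

\begin{lemma}\label{lem:ent}
Let $Y$ be a bounded random variable with an even log-concave density, and let $G:\RR\to\RR$ be nondecreasing. Then $\Ent(G(Y)^2)\le4\,\EE(G(2Y)-G(0))^2$.
\end{lemma}

\begin{proof}
For $s\ge0$, let $p=\PP(Y>s)$. The tail function of $Y$ is log-concave, so $\PP(2Y>s)^2\ge p/2$. Hence
\[
\Ent(\mathbf 1\{Y>s\})=p\log(1/p)\le\sqrt p\le\sqrt2\,\PP(2Y>s).
\]
The same bound holds for left half-lines. The function $H=(G-G(0))^2$ is a positive mixture of indicators of half-lines that do not contain $0$. Subadditivity therefore gives $\Ent(H(Y))\le\sqrt2\,\EE H(2Y)$. Since $H(Y)\le H(2Y)$, the result follows from \eqref{eq:rothaus}.
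\end{proof}

\subsection{Riemannian homogeneous spaces}

Let $\bar\delta_n$ be the radius of a Euclidean ball with the same volume as $K_{\sqrt{m/n}}$.

\begin{theorem}\label{thm:lower}
Let $\cM$ be a Riemannian homogeneous space and let $\phi$ satisfy Condition \ref{cond}. For large $n$,
\[
\cR_n(d_h)\ge c\sqrt{m/n},\qquad\cR_n(d_g)\ge c\max\{\bar\delta_n,\delta_n/m\},
\]
where $c>0$ is universal.
\end{theorem}

\begin{proof}
Take $o$ in the interior of $\cX$ and put $\sigma^2=m/n$. Let the parameter be $\Exp v$, with $v$ uniform on $K_\sigma$.

\emph{Step 1: a monotone surrogate.} On $\RR\times S$, define
\[
\tilde u_v=\big(\sqrt\lambda\,u(r)+D_{\ip\Theta v}\big)_+,\qquad z_v=\|\tilde u_v\|^2,
\]
and let $\tilde P_v$ have density $\tilde u_v^2/z_v$. Proposition \ref{prop:local}(i) gives $\|\tilde u_v-\sqrt\lambda\,u_{\Exp v}\|=o(\sigma)$, uniformly on $K_\sigma$. Hence $z_v\to1$, and $\tilde P_v$ is within Hellinger distance $o(n^{-1/2})$ of the law of one observation in polar coordinates. The total variation distance between the $n$-fold products thus tends to $0$ uniformly. We extend any given estimator arbitrarily to $(\RR\times S)^n$.

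\emph{Step 2: mutual information.} For fixed $(r,\Theta)$, the value $\tilde u_v$ is a nondecreasing function of $Y=\ip\Theta v$. As a marginal of the uniform distribution on a symmetric convex body, $Y$ has an even log-concave density. Lemma \ref{lem:ent} and \eqref{eq:scale} give
\[
\int\Ent(\tilde u_v^2)\,dr\,d\Theta\le4\,\EE Q(2v)\le16\sigma^2 .
\]
Let $\bar P$ have density proportional to $\EE\tilde u_v^2$. The left side equals $\EE[z_v\KL(\tilde P_v\|\bar P)]+\Ent(z_v)$. For large $n$, the mutual information between $v$ and $n$ draws from $\tilde P_v$ is therefore at most $n\,\EE\KL(\tilde P_v\|\bar P)\le17m$.

\emph{Step 3: Fano's inequality.} Let $k=\lceil e^{37}\rceil$. By \eqref{eq:K} and \eqref{eq:ball}, every Hellinger ball of radius $\sigma/k$ has prior probability at most $(1+o(1))k^{-m}\le e^{-36m}$. The same holds for every geodesic ball of radius $\bar\delta_n/k$. By \eqref{eq:fano}, such a ball around the estimator contains the parameter with probability at most $1/2$ in the surrogate model. By Step 1, this probability is at most $2/3$ in the original model. Hence $\cR_n(d_h)\ge\sigma/(3k)$ and $\cR_n(d_g)\ge\bar\delta_n/(3k)$.

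\emph{Step 4: two points.} Choose $v$ with $|v|=\delta_n$ and $Q(v)\le2m/n$, and let $v'=v/(16m)$. Convexity gives $Q(v')\le1/(8n)$, so $nd_h^2(\Exp v',o)\le1/4$ for large $n$. The two product measures are then within total variation distance $1/2$. Le Cam's two-point bound gives $\cR_n(d_g)\ge|v'|/4=\delta_n/(64m)$.
\end{proof}

\subsection{The role of the conditions at the ends}\label{sec:log}

On a real projective space, the points farthest from the center form a hypersurface. An irregular profile can place thin trenches along it, and locating a trench among many candidates costs a logarithm.

\begin{proposition}\label{prop:log}
For every $m\ge1$, there is a continuous profile on $\cM=\RR\PP^m$ that satisfies Condition \ref{cond}(1)--(2) and has
\[
\limsup_{n\to\infty}\sqrt{n/\log n}\;\cR_n(d_h)>0 .
\]
On the circle, there is also such a profile satisfying Condition \ref{cond}(1) and (3).
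\end{proposition}

\begin{proof}
Represent points by unit vectors, so that $\cos d_g(x,\alpha)=|x\cdot\alpha|$. With $w_j=2^{-100^j}$, let
\[
f_\alpha(x)\propto2-\sum_{j\ge1}2^{-j}\big(1-|x\cdot\alpha|/w_j\big)_+ .
\]
The profile is continuous, nondecreasing and constant near $0$. Fix a large $j$ and write $w=w_j$. Place $N=\lfloor w^{-1/8}\rfloor$ points along a geodesic in $\cX$, with spacing $w^{3/4}$. Any two of them, $\alpha$ and $\alpha'$, are at a distance $\theta\in[w^{3/4},w^{5/8}]$.

We split $f_\alpha-f_{\alpha'}$ according to the index in the sum. The terms before $j$ have Lipschitz constant $O(1/w_{j-1})$, so their part has squared norm $O(w_{j-1}^{-2}w^{5/4})=o(4^{-j}w)$. The part after $j$ has squared norm $O(w_{j+1})=o(4^{-j}w)$. The two terms of index $j$ each have squared norm of order $4^{-j}w$. They are supported on slabs whose intersection has volume $O(w^2/\theta)=o(w)$. Thus $\|f_\alpha-f_{\alpha'}\|^2\asymp4^{-j}w$.

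The densities are bounded above and below, so $d_h^2(\alpha,\alpha')$ and the KL divergence are also of order $4^{-j}w$. Take $n=\lfloor\eta\,4^jw^{-1}\log N\rfloor$ with a small fixed $\eta>0$. Fano's inequality gives $\cR_n(d_h)^2\gtrsim4^{-j}w\asymp(\log n)/n$. For the last assertion, apply the same argument to $f_\alpha(x)\propto1+\sum_j2^{-j}(1-d_g(x,\alpha)/w_j)_+$.
\end{proof}

\section{Model complexity on symmetric spaces}\label{sec:sym}

We call a symmetric space irreducible if its universal cover is an irreducible symmetric space of compact or noncompact type. Examples include spheres, projective spaces and hyperbolic spaces of dimension at least two, Grassmannians of subspaces of $\RR^N$ with $N\ge5$, and positive definite matrices of determinant one.

\begin{theorem}\label{thm:sym}
Let $\cM$ be a Euclidean space or an irreducible symmetric space, let $\phi$ satisfy Condition \ref{cond}, and let $\cX$ be bounded. Put $t_n=\sup\{t:\omega(t)\le m/n\}$, with $\omega$ as in \eqref{eq:omega}. For large $n$,
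\[
c\sqrt m\,t_n\le\cR_n(d_g)\le\cR_n^{\MLE}(d_g)\le C\sqrt m\,t_n,
\]
where $c$ and $C$ are universal.
\end{theorem}

\begin{proof}
Let $k$ be the random isotropy transformation of Lemma \ref{lem:moment}. Since $\lambda(r,k\Theta)=\lambda(r,\Theta)$, we have $q_{k\Theta}=q_\Theta$. Therefore
\[
Q(v)=\int_S\EE\,q_\Theta(Y_\Theta)\,d\Theta,\qquad Y_\Theta=\ip{k\Theta}v.
\]
Put $s=|v|/\sqrt m$. Lemma \ref{lem:moment} gives $\EE Y_\Theta^2=s^2$ and $\EE|Y_\Theta|\ge cs$. By \eqref{eq:scale},
\[
\EE q_\Theta(Y_\Theta)\le\EE(1+|Y_\Theta|/s)^2\,q_\Theta(s)\le4q_\Theta(s).
\]
By Jensen's inequality and \eqref{eq:scale}, $\EE q_\Theta(Y_\Theta)\ge q_\Theta(cs)\ge q_\Theta(s)/\lceil1/c\rceil^2$. After renaming $c$, we obtain
\begin{equation}\label{eq:iso}
c\,\omega_0(|v|/\sqrt m)\le Q(v)\le4\,\omega_0(|v|/\sqrt m).
\end{equation}

The function $\omega$ is nondecreasing, so $\omega(t_n/2)\le m/n<\omega(2t_n)$. Since $t_n\to0$ and $\omega\sim\omega_0$, it follows from \eqref{eq:scale} that $m/(5n)\le\omega_0(t_n)\le5m/n$ for large $n$. By \eqref{eq:iso} and convexity, $K_{\sqrt{m/n}}$ lies between the balls of radii $c\sqrt m\,t_n$ and $C\sqrt m\,t_n$. Thus $\bar\delta_n\ge c\sqrt m\,t_n$ and $\delta_n\le C\sqrt m\,t_n$. Corollary \ref{cor:upper} and Theorem \ref{thm:lower} complete the proof.
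\end{proof}

\begin{remark}\label{rem:general}
On any homogeneous space, Condition \ref{cond}(3b) and Proposition \ref{prop:local} give $\delta_n\asymp t_n$. The orders in $n$ in the examples below therefore also hold on tori, Stiefel manifolds and all other homogeneous spaces.
\end{remark}

\begin{example}[Finite Fisher information]
Suppose that Condition \ref{cond}(1) holds, $u$ is locally absolutely continuous, and
\[
J=4\int u'(r)^2\dvol=\EE\,\phi'(r)^2<\infty .
\]
Then (3b) holds, and (2) follows from the Cauchy--Schwarz inequality. Continuity of translations in $L^2$ gives $\omega_0(t)\sim Jt^2/4$. Up to universal factors, the risk in Theorem \ref{thm:sym} is therefore
\[
\frac m{\sqrt{nJ}} .
\]
\begin{itemize}
\item For the Laplace profile $\phi(r)=\beta r$, this is $m/(\beta\sqrt n)$. The formula holds whatever the curvature, for every $\beta>0$ with $Z(\phi)<\infty$.
\item For the von Mises--Fisher profile $\phi(r)=\beta(1-\cos r)$ on $\mathbb S^m$, $m\ge2$, integration by parts gives $J=m\beta I_{(m+1)/2}(\beta)/I_{(m-1)/2}(\beta)$. The ratio of Bessel functions is within universal factors of $\beta/(m+\beta)$ \citep{amos}. The risk is thus $\sqrt{m(m+\beta)}/(\beta\sqrt n)$. This removes the logarithm from the bound in \citet[Section 7]{chen} and identifies the dependence on $\beta$.
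\end{itemize}
\end{example}

\begin{example}[Bounded noise]
Let $0<R<r_\cM$. For the uniform distribution on a ball of radius $R$,
\[
\omega(t)=\frac{V(R+t)-V(R)}{V(R)}\sim\frac{A(R)}{V(R)}\,t,
\]
since $A$ is continuous at $R$ by Lemma \ref{lem:cut}. Up to universal factors, the risk in Theorem \ref{thm:sym} is $m^{3/2}V(R)/(nA(R))$. This is $\sqrt m\,R/n$ on $\RR^m$. On the hyperbolic space of curvature $-1$, the ratio $V(R)/A(R)$ lies between $\tanh(R)/m$ and $\tanh(R)/(m-1)$. The risk there is $\sqrt m\tanh(R)/n$, so its leading factor stays bounded as the noise radius grows.

For $f_o\propto(R-r)_+^\gamma$, direct integration gives $\omega(t)\asymp t^{1+\gamma}$ if $0<\gamma<1$, and $\omega(t)\asymp t^2\log(1/t)$ if $\gamma=1$. The corresponding rates are $n^{-1/(1+\gamma)}$ and $(n\log n)^{-1/2}$.
\end{example}

\section{Conclusion}\label{sec:conc}

Monotonicity of the profile, together with mild conditions at the ends, makes the MLE minimax rate optimal on every Riemannian homogeneous space. The constants are universal for Hellinger loss, and also for geodesic loss on Euclidean and irreducible symmetric spaces. We leave three questions open.
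\begin{itemize}
\item On a general homogeneous space, our two bounds for the geodesic risk may differ by a factor of order $m$. Closing this gap requires an analysis of anisotropic bodies $K_\epsilon$.
\item We have not quantified the sample size from which the bounds with universal constants apply.
\item Proposition \ref{prop:log} shows that Condition \ref{cond}(3) cannot be omitted on all compact spaces. We do not know whether it can be omitted on noncompact spaces that are not Hadamard.
\end{itemize}

\appendix

\section{Geometric lemmas}

\subsection{The cut distance}

\begin{lemma}\label{lem:cut}
For $0<r<r_\cM$, the set $\{\Theta:\ell(\Theta)=r\}$ has measure zero.
\end{lemma}

\begin{proof}
If $m=1$, then $\ell\equiv r_\cM$. Let $m\ge2$, and consider
\[
N_1=\{\Theta:d\Exp\text{ is singular at }r\Theta\},\qquad N_2=\{\Theta:\Exp(2r\Theta)=o\}.
\]
These are analytic subsets of the connected manifold $S$. On both we have $\ell\le r<r_\cM$, so they are proper subsets and hence null.

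Suppose that $\ell(\Theta)=r$ and $\Theta\notin N_1\cup N_2$. The point $x=\Exp(r\Theta)$ is a nonconjugate cut point, so a second minimizing geodesic joins $o$ to $x$. Let $e$ and $e'$ be the unit arrival velocities of the first and second geodesics. Then $e'\ne e$, and $e'\ne-e$ because $\Theta\notin N_2$. Thus $\ip\cdot{e'}$ is a nonzero functional on $e^\perp$. The first variation formula gives
\[
d_g(o,\Exp_xw)\le r+\ip w{e'}+O(|w|^2).
\]
The differential of $\Theta'\mapsto\Exp(r\Theta')$ maps $T_\Theta S$ isomorphically onto $e^\perp$. Hence $d_g(o,\Exp(r\Theta'))<r$, and so $\ell(\Theta')<r$, for all $\Theta'$ near $\Theta$ in an open cone with vertex $\Theta$. Therefore $\Theta$ is not a density point of $\{\ell=r\}$. The Lebesgue density theorem finishes the proof.
\end{proof}

\subsection{Moments of isotropy orbits}

\begin{lemma}\label{lem:moment}
Let $\cM$ be an irreducible symmetric space, and let $k$ be Haar distributed on the identity component of its linear isotropy group at $o$. If $\cM=\RR^m$, let $k$ be Haar distributed on $O(m)$ instead. For unit vectors $\Theta$ and $v$, the variable $Y=\ip{k\Theta}v$ satisfies $\EE Y^2=1/m$ and $\EE|Y|\ge c/\sqrt m$.
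\end{lemma}

\begin{proof}
The group acts irreducibly and commutes with the symmetric operator $\EE[k\Theta\otimes k\Theta]$. This operator has trace one, so it equals $I/m$. By H\"older's inequality, it remains to prove $\|Y\|_4\le C\|Y\|_2$. For $O(m)$ we have $\EE Y^4=3/(m(m+2))$. In bounded dimension the estimate $\EE Y^4\le\EE Y^2=1/m$ suffices, and this covers the exceptional symmetric spaces.

The connected linear isotropy group of $\cM$ is that of its universal cover. For the remaining spaces, Cartan's classification \citep[Chapter X]{helgason} identifies $T_o\cM$ with a space of real, complex or quaternionic matrices. The action has one of the forms
\[
X\mapsto UXU^*,\qquad X\mapsto UXU^{\mathsf T},\qquad X\mapsto UXW^*,
\]
where $U$ and $W$ are independent Haar elements of groups $SO(N)$, $U(N)$ or $Sp(N)$. The first form covers types AI and AII and the adjoint representations. The second covers CI and DIII, and the third covers AIII, BDI and CII. A Haar element of $U(N)$ is the product of independent Haar elements of $U(1)$ and $SU(N)$. So $Y$ is a function of at most four independent group elements, and it is a polynomial of degree at most two in the real coordinates of each. By Minkowski's integral inequality, it suffices to prove $\|F\|_4\le C\|F\|_2$ for such a polynomial $F$ on a single group.

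This is clear for the circle and the trivial group. Equip $SO(N)$ with $N\ge3$, $SU(N)$ with $N\ge2$, or $Sp(N)$ with the Hilbert--Schmidt metric. Its Ricci curvature is at least $cN$ \citep[Appendix F]{agz}. On a compact manifold with Ricci curvature at least $\varrho>0$, the heat semigroup $e^{t\Delta}$ is a contraction from $L^2$ to $L^4$ once $e^{2\varrho t}\ge3$ \citep[Sections 5.2 and 5.7]{bgl}. We may thus take $t=C/N$.

Let $\pi$ be the defining representation, viewed as a real representation. Then $F$ is a linear combination of matrix coefficients of $1\oplus\pi\oplus(\pi\otimes\pi)$. The Casimir operator has norm at most $CN$ on $\pi$, and at most four times as much on $\pi\otimes\pi$. Hence $F$ is a sum of eigenfunctions of $-\Delta$ with eigenvalues at most $CN$. It follows that $\|F\|_4\le\|e^{-t\Delta}F\|_2\le e^{CNt}\|F\|_2$, as required.
\end{proof}

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

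The three errors have the common form
\[
E=\sqrt\lambda\,\big(u(\rho)-u(r)\big)-D_y,
\]
where $|\rho-r|\le\delta$, $|y|\le\delta$, and $y$ does not depend on $r$. The pair $(\rho,y)$ is $(d_g(x,\Exp v),\ip\Theta v)$ in case (i), $(r-\delta,\delta)$ in case (ii), and $(r-e_\delta(r),0)$ in case (iii). All estimates below are uniform over $|v|=\delta$.

Fix $b<r_\cM$ with $\mu((0,b))>0$. Take $b\ge3$ under Condition \ref{cond}(3a) and $b>b_0$ under (3b). In Steps 1--3, the implied constants may depend on $b$. Define
\[
W(\delta)=\int_{6\delta}^b\mu([r-3\delta,r+3\delta])^2\,r^{m-1}dr .
\]

\emph{Step 1: $\delta^2\lesssim W(\delta)\lesssim Q_*(\delta)$.} Choose $[a_1,a_2]\subset(0,b)$ with positive $\mu$-measure. For small $\delta$,
\[
\int_{a_1/2}^b\mu([r-3\delta,r+3\delta])\,dr\ge6\delta\,\mu([a_1,a_2]),
\]
and the Cauchy--Schwarz inequality gives the first bound.

For the second, choose $b'\in(b,r_\cM)$ and a compact set $U\subseteq S$ of positive measure on which $\ell>b'$. Then $\lambda\gtrsim r^{m-1}$ on $(0,b']\times U$, so $q_\Theta(7\delta)\gtrsim W(\delta)$ for $\Theta\in U$. There is an integer $k$ such that, for every $v$, the inequality $|\ip\Theta v|\ge|v|/k$ holds on at least half of $U$. For those $\Theta$ and $|v|=\delta$, \eqref{eq:scale} gives $q_\Theta(\ip\Theta v)\ge q_\Theta(7\delta)/(7k)^2$. Integrating over $\Theta$ proves the bound.

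\emph{Step 2: the region $r\le L\delta$, for a fixed $L\ge7$.} Here $E=0$ for $r<-\delta$, and by \eqref{eq:bishop},
\[
|E|\lesssim(L\delta)^{(m-1)/2}\big(u(0)-u((L+2)\delta)\big).
\]
The contribution to $\|E\|^2$ is at most a multiple of $(L\delta)^m(u(0)-u((L+2)\delta))^2$. This is $o(\delta^2)$, by continuity at $0$ if $m\ge2$ and by Condition \ref{cond}(2) if $m=1$.

\emph{Step 3: the region $L\delta<r\le b$.} Fix a small $\eta>0$ and let $\delta<\eta/4$. If $r>\ell(\Theta)+\eta$, then $E=0$. Throughout the region, each of the two terms of $E$ has square $\lesssim r^{m-1}\mu([r-\delta,r+\delta])^2$. The set $\{|r-\ell(\Theta)|\le\eta\}$ therefore contributes $\lesssim\zeta(\eta)W(\delta)$, where
\[
\zeta(\eta)=\sup_{r\le b}\int_S\mathbf 1\{|\ell(\Theta)-r|\le\eta\}\,d\Theta .
\]
Lemma \ref{lem:cut} shows that $\zeta(\eta)\to0$ as $\eta\to0$.

It remains to treat $r<\ell(\Theta)-\eta$. The set $\mathcal K=\{r\Theta:0\le r\le\min(b+\eta,\ell(\Theta)-\eta/2)\}$ is compact and stays inside the cut locus. On it, $\lambda/r^{m-1}$ is smooth and positive. Also $d_g^2$ is smooth near $\Exp(\mathcal K)\times\{o\}$, so in case (i) we have $\rho^2=(r-y)^2+O_\eta(\delta^2)$. In all three cases it follows that $|\rho-r+y|=O_\eta(\delta^2/r)$. Hence there is a constant $\Lambda_\eta$, independent of $L$, such that with $\theta=\Lambda_\eta/L$,
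\[
|\rho-r+y|\le\theta\delta,\qquad\Big|\sqrt{\lambda(s,\Theta)/\lambda(r,\Theta)}-1\Big|\le\theta\quad\text{for }|s-r|\le\delta .
\]
Take $L$ so large that $\theta\le1$, and put $I_r=[r-y-\theta\delta,r-y+\theta\delta]$. Comparing both terms of $E$ with $\sqrt\lambda\,(u(r-y)-u(r))$ gives
\begin{equation}\label{eq:E}
|E|\le\sqrt\lambda\,\big(\mu(I_r)+\theta\,\mu([r-\delta,r+\delta])\big).
\end{equation}

We claim that $\int_{L\delta}^b\mu(I_r)^2r^{m-1}dr\lesssim\theta W(\delta)$. Write both sides as integrals against $\mu(ds)\mu(ds')$, and suppose that $s,s'\in I_{r_0}$ for some $r_0\in(L\delta,b]$. On the left, this pair is counted for $r$ in an interval of length at most $2\theta\delta$ containing $r_0$. In $W(\delta)$, it is counted for all $r\in[r_0-\delta,r_0]$. The weights $r^{m-1}$ on the two intervals are comparable, which proves the claim. Altogether, the region contributes $\lesssim(\zeta(\eta)+\Lambda_\eta/L)W(\delta)$.

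\emph{Step 4a: the region $r>b$ under Condition \ref{cond}(3a).} The implied constants in this step do not depend on $b$. On a Hadamard manifold of bounded curvature, Hessian comparison gives $|\rho-r+y|\lesssim\delta^2$ and $|\partial_r\log\lambda|\lesssim1$ for $r\ge1$. Thus \eqref{eq:E} holds with $\theta=O(\delta)$, and $A\lesssim V$ on $[2,\infty)$.

Let $\mu_2$ be the measure with $\mu_2([s,s'))=u(s)^2-u(s')^2$. For every interval $I$ we have $\mu(I)^2\le\mu_2(I)$. Tonelli's theorem then gives
\[
\int_{r>b}E^2\,dr\,d\Theta\lesssim\delta^2\int_{[b-1,\infty)}V\,d\mu_2 .
\]
Since $\int V\,d\mu_2=\int u(r)^2\dvol=1$, the last integral tends to $0$ as $b\to\infty$.

\emph{Step 4b: the region $r>b$ under Condition \ref{cond}(3b).} The function $\gamma=-\sqrt\lambda\,u'(r)\mathbf 1\{r>b_0\}$ belongs to $L^2(\RR\times S)$. We show that each term of $E$ equals $y\gamma+o(\delta)$ in $L^2(\{r>b\})$. The region then contributes $o(\delta^2)$.

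For the second term, we have $D_y=y\int_0^1\gamma(r-sy,\Theta)\,ds$. The assertion follows from continuity of translations in $L^2(\RR)$ and dominated convergence in $\Theta$.

For the first term, note that when $b<r<\ell(\Theta)$ and $t>0$ is small,
\[
\sqrt\lambda\,\big(u(r-t)-u(r)\big)=t\int_0^1\sqrt{\frac{\lambda(r,\Theta)}{\lambda(r-st,\Theta)}}\;\gamma(r-st,\Theta)\,ds .
\]
The ratio is bounded by \eqref{eq:bishop} and tends to $1$ pointwise. So this expression is $t\gamma+o(t)$ in $L^2$. Taking $t=\delta$ handles case (ii). Taking $t=B\delta^2/\min(b,1)\ge e_\delta(r)$ handles case (iii), because $u$ is monotone.

For case (i), let $\xi$ be an integrable Borel function on $\RR$ with primitive $\Xi$. The map $s\mapsto d_g(x,\Exp sv)$ is $\delta$-Lipschitz, so the area formula gives
\[
|\Xi(\rho)-\Xi(r)|\le\delta\int_0^1|\xi(d_g(x,\Exp sv))|\,ds .
\]
By Minkowski's inequality and homogeneity,
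\begin{equation}\label{eq:sob}
\|\Xi(\rho)-\Xi(r)\|_{L^2(\cM)}\le\delta\,\|\xi(r)\|_{L^2(\cM)} .
\end{equation}
If $\xi$ is continuous with compact support, then $\Xi(\rho)-\Xi(r)=-y\,\xi(r)+o(\delta)$ in $L^2(\cM)$. This follows from dominated convergence, since $d_g(x,\cdot)$ is differentiable at $o$ for almost every $x$. Such functions $\xi$ are dense in $L^2(A(r)dr)$. By \eqref{eq:sob}, the expansion extends to $\xi=u'\mathbf 1\{r>b_0\}$, which is the required statement.

\emph{Step 5: conclusion.} Steps 2--4 show that $E\in L^2$ for small $\delta$. Case (i) then shows that $Q$ is finite near $0$, and \eqref{eq:scale} shows that it is finite everywhere. So is $\omega_0$, because $\omega_0(t)\le\sum_iQ(\sqrt m\,te_i)$ for an orthonormal basis $(e_i)$.

Divide the bounds of Steps 2--4 by $Q_*(\delta)$ and use Step 1. Let $\delta\to0$, then $L\to\infty$, then $\eta\to0$, and finally, under (3a), $b\to\infty$. This proves $\|E\|^2=o(Q_*(\delta))$. The two asymptotic equivalences follow from (i), (ii) and the triangle inequality.

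Under (3b), the same three regions contribute $o(\delta^2)$, $O(W(\delta))$ and $O(\delta^2)$ to $\|D_\delta\|^2=\omega_0(\delta)$. Hence $\omega_0(\delta)\lesssim Q_*(\delta)$, which gives the last assertion. \qed

\section{Identifiability and global consistency}

\begin{lemma}\label{lem:ident}
The function $d_h(\cdot,o)$ is continuous, and $\inf\{d_h(\alpha,o):d_g(\alpha,o)\ge\eta\}>0$ for every $\eta>0$.
\end{lemma}

\begin{proof}
If $\alpha_j\to\alpha$, then $u_{\alpha_j}\to u_\alpha$ almost everywhere, because $u$ has countably many discontinuities and geodesic spheres are null. All these functions have norm one, so they converge in $L^2$. If $d_g(\alpha,o)\to\infty$, the two distributions concentrate on disjoint balls and $d_h^2(\alpha,o)\to2$. It remains to show that $f_\alpha=f_o$ almost everywhere implies $\alpha=o$.

Since $u$ is nonconstant, comparing level sets shows that the closed balls of some radius $s\in(0,r_\cM)$ around $\alpha$ and $o$ coincide. Choose $\Theta$ and $t>0$ with $s+t<\ell(\Theta)$, and put $x=\Exp(s\Theta)$ and $x'=\Exp((s+t)\Theta)$. The point $x'$ is at distance $t$ from the common ball, so $d_g(x',\alpha)=s+t$, while $d_g(x,\alpha)\le s$. The segment from $x'$ to $x$, followed by a minimizing geodesic from $x$ to $\alpha$, is therefore minimizing. It has no corner, so it follows the geodesic from $x'$ through $x$ for a length $s+t$. That geodesic ends at $o$, whence $\alpha=o$.
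\end{proof}

\begin{lemma}\label{lem:global}
For every $\eta>0$ there is $a>0$ with the following property. For all $n$, with $\PP_o$-probability at least $1-a^{-1}e^{-an}$, every $\alpha$ with $d_g(\alpha,o)\ge\eta$ satisfies $L_n(\alpha)<L_n(o)$.
\end{lemma}

\begin{proof}
\emph{Step 1: volume growth.} Suppose $\cM$ is noncompact. Placing disjoint balls along a ray shows that $V(R)\gtrsim R$ for $R\ge1$. A maximal $1$-separated subset of the ball of radius $R+1$ has at most $V(R+2)/V(1/2)$ points. For $s\ge1$, the balls of radius $s$ around these points cover the ball of radius $s+R$. Thus $V(s+R)\lesssim V(s)V(R+2)$ for $s\ge1$ and $R\ge0$. In particular, $V(s+R_0)\lesssim V(s)$ for each fixed $R_0$. With $\mu_2$ as in Appendix \ref{app:local}, we obtain
\begin{equation}\label{eq:env}
\int u(r-R)^2\dvol=\int V(s+R)\,\mu_2(ds)\lesssim V(R),\qquad R\ge1 .
\end{equation}

\emph{Step 2: compact sets.} Fix $\alpha\ne o$. The function $w_s(x)=u(d_g(x,\alpha)-s)$ dominates $u_\beta$ whenever $d_g(\beta,\alpha)\le s$. It belongs to $L^2$, by \eqref{eq:env} or by compactness of $\cM$, and it decreases to $u_\alpha$ as $s\downarrow0$. By Lemma \ref{lem:ident}, $\int w_su_o\dvol<1$ for some $s>0$. Apply Markov's inequality to $\prod_iw_s(x_i)/u_o(x_i)$. It shows that, except with exponentially small probability, $L_n<L_n(o)$ on the ball of radius $s$ around $\alpha$. A finite cover handles any compact set that omits $o$. This proves the lemma when $\cM$ is compact.

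\emph{Step 3: distant parameters.} Let $\cM$ be noncompact, and choose $R_0$ with $P(r>R_0)\le1/8$. Let $\mathcal E$ be the event that at most $n/4$ observations have $r>R_0$. Hoeffding's inequality gives $\PP(\mathcal E^c)\le e^{-n/32}$.

For a large integer $R$ and $R\le d_g(\alpha,o)\le R+1$, we have $f_\alpha\le U_R$, where
\[
U_R=u(R-R_0)^2\,\mathbf 1\{r\le R_0\}+u(r-R-1)^2\,\mathbf 1\{r>R_0\}.
\]
Since $u(s)^2V(s)\le1$, Step 1 provides a constant $\Lambda$, independent of $R$, such that
\[
\int_{r\le R_0}U_R\dvol\le\Lambda/V(R),\qquad\int_{r>R_0}U_R\dvol\le\Lambda V(R).
\]
Consequently,
\[
\EE\Big[\mathbf 1_{\mathcal E}\prod_{i=1}^n\frac{U_R(x_i)}{f_o(x_i)}\Big]\le\sum_{j\le n/4}\binom nj\Lambda^nV(R)^{2j-n}\le\big(2\Lambda V(R)^{-1/2}\big)^n .
\]
Because $V(R)\gtrsim R$, there is $R_1$ such that the sum of these bounds over $R\ge R_1$ is at most $e^{-n}$ for all $n\ge4$. Markov's inequality now excludes all $\alpha$ with $d_g(\alpha,o)\ge R_1$, and Step 2 covers the rest. Decreasing $a$ takes care of $n<4$.
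\end{proof}

\end{document}
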